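# Short Proofs of Kleinberg's Nearest-Neighbor Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1997, Kleinberg showed how to pre-process $n$ points of $\mathbf R^d$ so that $k$ approximate nearest neighbors of any query can be reported in time $O(k+(d\log^2 d)(d+\log n))$. He also gave a structure of near-linear size that finds one approximate nearest neighbor in time $O(n+d\log^3 n)$. We give short, self-contained proofs of both theorems, with better bounds.

- (i) For the first, we round each coordinate of the query separately and look up a stored answer. Correctness follows by summing one inequality about real numbers over the coordinates. The construction is deterministic, and the query time is $O(k+d\log(n/\varepsilon))$.
- (ii) For the second, we repeatedly pick a random surviving point and discard those that do not appear to be closer to the query. For fixed accuracy and failure probability, the query time is $O(n+d\log n)$.

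# 1 Introduction

Nearest-neighbor search is the basic way of retrieving similar objects from a collection of vectors, and its main difficulty is the dependence on the dimension. Let $P$ be a set of $n\ge2$ *sites* in $\mathbf R^d$, with the Euclidean norm. Given a query $q$, we call distinct sites $s_1,\dots,s_k$ an *$\varepsilon$-approximate set of $k$ nearest neighbors* if, for each $i$, the distance $\|q-s_i\|$ is at most $1+\varepsilon$ times the $i$-th smallest distance from $q$ to a site. When $k=1$ we speak of an *$\varepsilon$-approximate nearest neighbor*.

The main theorem of Kleinberg [15, Theorem 3.3] provides one data structure that answers all such queries, for all $k$, in time polynomial in $d$ and logarithmic in $n$, plus the time to write the output. Its proof estimates the probability that a random projection reverses a comparison, and makes the estimate uniform by a VC-dimension argument. It then extracts an ordering from a possibly cyclic tournament, and bounds the storage by counting the cells of a hyperplane arrangement.

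For $k=1$, later work achieved much smaller storage; see the survey [1]. One route reduces the problem to searches at fixed radii, as in Kushilevitz, Ostrovsky and Rabani [16] and Har-Peled, Indyk and Motwani [9]. A related route is Har-Peled's approximate Voronoi diagram [8], which was simplified by Sabharwal, Sharma and Sen [17] and by Arya and Malamatos [2], and extended to the $k$-th neighbor by Har-Peled and Kumar [10]. The construction of [2] is the simplest of these that we know, and the closest to ours. It builds a subdivision from a well-separated pair decomposition and searches it with a balanced tree of boxes. Both routes need a mechanism for finding the distance scale relevant to the query, and a structure in $\mathbf R^d$ for working at that scale.

We show that Kleinberg's theorem needs neither. It reduces to a statement about the real line, and its entire proof consists of Lemmas 2.1 and 2.2 and Section 3. In the rest of the paper we give a single short argument for the other two theorems of [15].

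## Our Results

**The First Algorithm.** Kleinberg's structure has query time $O(k+(d\log^2d)(d+\log n))$ and pre-processing $O(n\log d)^{2d}$, with roughly quadratic dependence on $\varepsilon^{-1}$ suppressed inside the $O(\cdot)$. Its construction may fail with small probability. In Theorem 3.1 we obtain query time
$$O(k+d\log(n/\varepsilon))$$
with pre-processing time and storage $O(n^2/\varepsilon)^d$, and the construction cannot fail. As in [15], the value of $k$ may be supplied with the query, and the sites and queries are arbitrary real vectors.

**The Second Algorithm.** For fixed $\varepsilon$ and failure probability $\delta$, Kleinberg [15, Theorem 4.9] obtains query time $O(n+d\log^3n)$ by storing $L=\Theta(d\log^2n\,(\log^2d+\log d\log\log n))$ vectors and their inner products with the sites. In Theorem 4.2 we use the same kind of table, with $L=O(\varepsilon^{-2}(d\log(d/\varepsilon)+\log\delta^{-1}))$, and obtain query time
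$$O\big(\varepsilon^{-2}\log\delta^{-1}\,(n+d\log n)\big).$$
We keep the strong form of his guarantee. The success of the construction is a single event that does not involve the sites. On that event, every query is answered correctly with probability at least $1-\delta$, even after insertions and deletions. The closest later work that we know is that of Cherapanamjeri and Nelson [4], who estimate all $n$ distances under a similar guarantee but spend logarithmic time per site.

**A General Proximity Problem.** Given a graph with vertex set $P$ and edge set $E$, we find an $\varepsilon$-approximately shortest edge in time $O(\varepsilon^{-2}\log\delta^{-1}\,(|E|+nd\log n))$. This implies [15, Theorem 5.1].

## Techniques and Basic Definitions

Which of two sites $p,p'$ is closer to $q$ is determined by the sign of $\|q-p\|^2-\|q-p'\|^2$. For an approximate comparison, we can afford to change this quantity by a small multiple of $\|q-p\|^2+\|q-p'\|^2$. Both expressions are sums over the coordinates. So it is enough to round each coordinate of $q$ within its own share of the permitted error, and Lemma 2.2 shows that a small finite set of values always allows this.

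Several ingredients are borrowed. Selecting a stored ordering by binary searches along lines is Kleinberg's idea. Grids that become coarser away from a pair of sites are used in approximate Voronoi diagrams [2, 8]. Splitting squared distances over coordinates is also the basis of product quantization [14]. Covering a range of indices by two ranges of power-of-two length is a standard device for range-minimum queries [3]. We are not aware of an earlier use of the inequality in Lemma 2.2.

The second algorithm replaces the two phases and the case analysis of [15] by one loop and one recurrence. Here our contribution is the combination and its analysis. The random pivot comes from Hoare's selection algorithm [11]. Taking more samples as the candidates become fewer is familiar from [15] and from noisy selection [5, 6]. Estimating a length from a quantile of random projections goes back at least to Indyk [13], and Gao and Long [7] test sampled projections against an exactly computed distance. Lemma 2.3 is a standard net argument, of the kind used in [4].

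We assume $0<\varepsilon,\delta\le\frac12$. We write $x_{(j)}$ for the $j$-th coordinate of $x$, and $\log$ for the binary logarithm. Arithmetic and comparisons on reals take unit time, as does drawing a random index or a Gaussian variable. The only theorem we quote is Hoeffding's inequality [12], which the first algorithm does not need. It states that in $s$ independent trials, the frequency of an event exceeds its probability by $\eta$ or more with probability at most $e^{-2\eta^2s}$, and likewise for falling short by $\eta$ or more.

# 2 Some Geometric Lemmas

**Rounding on a Line.** Fix a positive integer $N$, and let
$$U=\{0\}\cup\{\pm i/N,\ \pm N/i\ :\ 1\le i\le N\}.$$

**Lemma 2.1** *For every real $z$, we have $\operatorname{dist}(z,U)\le\max(1,z^2)/N$.*

*Proof.* This is clear if $|z|\le1$, so by symmetry assume $z>1$. Put $u=N/\lceil N/z\rceil\in U$. Then $0\le 1/u-1/z\le1/N$, and hence
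$$0\le z-u=zu\,(1/u-1/z)\le z^2/N.\qquad\blacksquare$$

Let $a_1\le\dots\le a_n$ be real numbers. Call an interval $[a_i,a_{i+\ell}]$ *basic* if $\ell\in\{1,2,4,\dots\}$. The *grid* of these numbers is the set $T$ obtained by placing a scaled copy of $U$ on each basic interval:
$$T=\bigcup_{[c-h,\;c+h]\text{ basic}}(c+hU).$$
It has $O(Nn\log n)$ elements.

**Lemma 2.2** *For every real $x$ and all $a,b\in\{a_1,\dots,a_n\}$,*
$$|a-b|\cdot\operatorname{dist}(x,T)\ \le\ \frac4N\Big((x-a)^2+(x-b)^2\Big).$$

*Proof.* We may assume $a=a_i<a_j=b$. Let $\ell$ be the largest power of two not exceeding $j-i$. Then $[a,b]$ is the union of the basic intervals $[a_i,a_{i+\ell}]$ and $[a_{j-\ell},a_j]$. Write the longer of them as $[c-h,c+h]$, so that $b-a\le4h$.

Let $R=\max(|x-a|,|x-b|)$. Since $[c-h,c+h]\subseteq[a,b]\subseteq[x-R,x+R]$, both $h$ and $|x-c|$ are at most $R$. Lemma 2.1 with $z=(x-c)/h$ now gives
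$$(b-a)\operatorname{dist}(x,T)\ \le\ 4h^2\operatorname{dist}(z,U)\ \le\ \frac4N\max\big(h^2,(x-c)^2\big)\ \le\ \frac{4R^2}{N}.\qquad\blacksquare$$

**Measuring Lengths by Projections.** The rest of this section is needed only in Sections 4 and 5. Put $\eta=\varepsilon/96$. The density of a standard normal variable $g$ exceeds $\frac18$ on $[1,\frac32]$, so $g$ lies in $[1+\varepsilon/4,\,1+3\varepsilon/4]$ with probability more than $6\eta$. We can therefore fix a number $\theta$ with
$$\Pr[g\ge1+\varepsilon/4]\ge\theta+3\eta,\qquad \Pr[g\ge1+3\varepsilon/4]\le\theta-3\eta.\tag{1}$$
Call the distribution of a random vector $v\in\mathbf R^d$ *calibrated* if, for every unit vector $u$,
$$\Pr[v\cdot u\ge1]\ge\theta+\eta,\qquad\Pr[v\cdot u\ge1+\varepsilon]\le\theta-\eta.$$
By (1), the standard Gaussian distribution on $\mathbf R^d$ is calibrated. We also need a calibrated distribution with small support.

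**Lemma 2.3** *Let $B=\sqrt{d/\eta}$. Form a list $V$ of $L$ independent standard Gaussian vectors, replacing by $0$ each one that is longer than $B$. For a suitable $L=O(\varepsilon^{-2}(d\log(d/\varepsilon)+\log\delta^{-1}))$, the uniform distribution on $V$ is calibrated with probability at least $1-\delta$.*

*Proof.* Let $W$ be a maximal set of unit vectors with pairwise distances greater than $\varepsilon/(4B)$. The balls of radius $\varepsilon/(8B)$ around them are disjoint, so comparing volumes gives $|W|\le K=(1+8B/\varepsilon)^d$. Take $L=\lceil\eta^{-2}\ln(2K/\delta)\rceil$.

By Markov's inequality, a vector is replaced with probability at most $d/B^2=\eta$. Thus by (1), for each $w\in W$ and each entry $v$ of $V$, the events
$$v\cdot w\ge1+\varepsilon/4\qquad\text{and}\qquad v\cdot w\ge1+3\varepsilon/4$$
have probability at least $\theta+2\eta$ and at most $\theta-3\eta$, respectively. Apply Hoeffding's inequality and a union bound. With probability at least $1-\delta$, for all $w\in W$, the frequencies of these events in $V$ are at least $\theta+\eta$ and at most $\theta-\eta$, respectively.

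Given a unit vector $u$, choose $w\in W$ within distance $\varepsilon/(4B)$. Then $|v\cdot u-v\cdot w|\le\varepsilon/4$ for all $v\in V$. So the first event implies $v\cdot u\ge1$, and the second is implied by $v\cdot u\ge1+\varepsilon$. ∎

# 3 The First Algorithm

If $d=1$, we sort the sites and answer a query exactly, in time $O(k+\log n)$, by locating it and moving outwards. Assume then that $d\ge2$, and put $N=\lceil16/\varepsilon\rceil$.

**Building the Data Structure.**

- (i) For each $j$, store in sorted order the grid $T_j$ of the $j$-th coordinates of the sites.
- (ii) In an array indexed by $T_1\times\dots\times T_d$, store for each point of this product the list of all sites in order of increasing distance from it, breaking ties arbitrarily.

**Processing a Query.**

- (i) Round each coordinate $q_{(j)}$ to a nearest element of $T_j$. Call the resulting point $\hat q$.
- (ii) Return the first $k$ sites in the list of $\hat q$.

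**Complexity.** A query makes $d$ binary searches and one look-up in a $d$-dimensional array, and reads $k$ entries. This takes time $O(k+d\log(n/\varepsilon))$, even if the look-up is charged for each bit of its address.

There are $O(\varepsilon^{-1}n\log n)^d$ lists, each computed in time $O(n(d+\log n))$. Since $d\ge2$, we have $(n(d+\log n))^{1/d}=O(\sqrt{n\log n})$. The pre-processing time and storage are therefore $O(\varepsilon^{-1}(n\log n)^{3/2})^d$, and in particular $O(n^2/\varepsilon)^d$.

**Correctness.** It remains to sum Lemma 2.2 over the coordinates.

**Theorem 3.1** *For every $q\in\mathbf R^d$ and every $k\le n$, the algorithm returns an $\varepsilon$-approximate set of $k$ nearest neighbors of $q$. It is deterministic, with query time $O(k+d\log(n/\varepsilon))$ and with pre-processing time and storage $O(n^2/\varepsilon)^d$.*

*Proof.* Suppose that $p$ comes no later than $p'$ in the list of $\hat q$. The function $y\mapsto\|y-p\|^2-\|y-p'\|^2$ is affine with gradient $2(p'-p)$, and it is at most $0$ at $\hat q$. Hence, by Lemma 2.2,
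$$
\begin{aligned}
\|q-p\|^2-\|q-p'\|^2&\le 2\,(p'-p)\cdot(q-\hat q)\\
&\le2\sum_{j=1}^d|p'_{(j)}-p_{(j)}|\operatorname{dist}(q_{(j)},T_j)\\
&\le\frac8N\Big(\|q-p\|^2+\|q-p'\|^2\Big).
\end{aligned}
$$
Since $8/N\le\varepsilon/2$, rearranging gives
$$\|q-p\|^2\le\frac{1+\varepsilon/2}{1-\varepsilon/2}\,\|q-p'\|^2\le(1+\varepsilon)^2\|q-p'\|^2.$$
Now let $p$ be the $i$-th site in the list. At least one of the $i$ sites nearest to $q$ occupies position $i$ or later. Taking it as $p'$ proves the theorem. ∎

# 4 The Second Algorithm

**A Lemma on Selection.** We first show how to find a nearly shortest member of a family $X$ of $n$ vectors. Let $v_1,v_2,\dots$ be independent samples from a calibrated distribution, each drawn when it is first needed. Put $m=\lceil2/\eta^2\rceil$ and $S_1=X$. Round $t=1,2,\dots$ proceeds as follows.

- (i) If $S_t$ is empty or $|S_t|>24n(3/4)^t$, stop and return the shortest pivot chosen so far.
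- (ii) Choose a *pivot* uniformly at random from $S_t$, and compute its length $r_t$.
- (iii) Obtain $S_{t+1}$ from $S_t$ by discarding each $x$ such that $v_i\cdot x\ge r_t$ for at least $\theta mt$ of the indices $i\le mt$.

**Lemma 4.1** *The procedure always uses $O(\log n)$ pivots, $O(\varepsilon^{-2}\log n)$ samples, and $O(\varepsilon^{-2}n)$ tests of the form $v_i\cdot x\ge r_t$. With probability at least $\frac12$, its output has length at most $(1+\varepsilon)\min_{x\in X}\|x\|$.*

*Proof.* By step (i), there are $O(\log n)$ rounds and at most $\sum_t24n(3/4)^t\,mt=O(mn)$ tests. This gives the three counts.

Write each $x\in X$ as $\|x\|u$ with $u$ a unit vector. Call $x$ *misjudged at time $t$* if, among $v_1,\dots,v_{mt}$, fewer than $\theta mt$ satisfy $v_i\cdot u\ge1$, or at least $\theta mt$ satisfy $v_i\cdot u\ge1+\varepsilon$. This event does not involve the pivots. By calibration and Hoeffding's inequality, its probability is at most $2e^{-4t}\le8^{-t}$. If $x\in S_t$ is not misjudged at time $t$, then:

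- (a) if $\|x\|\ge r_t$, it is discarded, because $v_i\cdot u\ge1$ implies $v_i\cdot x\ge r_t$;
- (b) if $(1+\varepsilon)\|x\|<r_t$, it is kept, because $v_i\cdot u<1+\varepsilon$ implies $v_i\cdot x<r_t$.

For the analysis, let the process run without the size limit in step (i), with an empty set remaining empty. On average, at most half the members of $S_t$ are strictly shorter than the pivot. By (a), every other survivor is misjudged. Thus
$$\mathbf E|S_{t+1}|\le\tfrac12\,\mathbf E|S_t|+8^{-t}n.$$
Multiplying by $2^{t+1}$ and summing, we get $2^t\,\mathbf E|S_t|\le2n+2n\sum_{s\ge1}4^{-s}<3n$. By Markov's inequality, the size limit is ever exceeded with probability at most $\sum_{t\ge1}\frac18(2/3)^t=\frac14$.

A fixed shortest vector $x^*$ is ever misjudged with probability at most $\sum_{t\ge1}8^{-t}=\frac17$. So with probability more than $\frac12$, neither of these events occurs. In that case the procedure runs until no vector remains, and so it discards $x^*$ in some round $t$. By (b), the pivot of that round has length $r_t\le(1+\varepsilon)\|x^*\|$. ∎

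**Building the Data Structure.** Choose $V$ as in Lemma 2.3. Store $V$, the sites, and the inner products $v\cdot p$ for all $v\in V$ and $p\in P$. We say that the construction *succeeds* if the uniform distribution on $V$ is calibrated.

**Processing a Query.** Make $\lceil\log\delta^{-1}\rceil$ independent runs of the procedure on $X=\{p-q:p\in P\}$, sampling uniformly from $V$. Return the site corresponding to the shortest output. Members of $X$ are represented by the indices of their sites, and only the pivots are computed explicitly.

**Complexity.** The table has $nL$ entries and takes time $O(ndL)$ to fill; the sites and $V$ occupy a further $d(n+L)$ words. A site is inserted in time $O(dL)$. It is deleted in time $O(L)$, by moving the last record into its place.

During a query we spend $O(d)$ time on each pivot, and $O(d)$ time on each sample $v_i$ to compute $v_i\cdot q$. A test then takes constant time, since $v_i\cdot(p-q)=v_i\cdot p-v_i\cdot q$. By Lemma 4.1, one run takes time $O(\varepsilon^{-2}(n+d\log n))$.

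**Correctness.** The guarantee follows from Lemmas 2.3 and 4.1.

**Theorem 4.2** *The construction succeeds with probability at least $1-\delta$. If it succeeds, then for every set of sites and every query, the algorithm returns an $\varepsilon$-approximate nearest neighbor with probability at least $1-\delta$ over the choices made during that query. Its worst-case query time is $O(\varepsilon^{-2}\log\delta^{-1}\,(n+d\log n))$.*

*Proof.* The first assertion is Lemma 2.3. Once a successful $V$ is fixed, Lemma 4.1 applies to every family $X$, including one that depends on $V$ or on earlier answers. The probability that all the runs fail is at most $2^{-\lceil\log\delta^{-1}\rceil}\le\delta$. ∎

# 5 A General Proximity Problem

Let $G=(P,E)$ be a graph with at least one edge, where the length of an edge is the distance between its endpoints. The *$G$-proximity problem* of [15] asks for a shortest edge. Complete graphs and complete bipartite graphs give the closest pair and bichromatic closest pair problems.

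We apply the selection procedure to the $|E|$ vectors $p-p'$, one for each edge $\{p,p'\}$, using standard Gaussian samples. Whenever a sample is drawn, we compute its inner products with all $n$ sites. We make $\lceil\log\delta^{-1}\rceil$ independent runs and keep the shortest edge found.

**Theorem 5.1** *This algorithm runs in time $O(\varepsilon^{-2}\log\delta^{-1}\,(|E|+nd\log n))$. With probability at least $1-\delta$, the edge it returns is at most $1+\varepsilon$ times as long as a shortest edge.*

*Proof.* The Gaussian distribution is calibrated. Each sample costs $O(nd)$, each pivot $O(d)$, and each test $O(1)$. Both claims follow from Lemma 4.1, applied to a family of $|E|\le n^2$ vectors. ∎
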